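# Discontinuous Transition of Entangled Data in Learning Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Entangled training data can reduce the number of examples needed to learn a quantum dynamics, yet it may do harm when each example can be measured only a limited number of times. This dual effect has so far rested on lower bounds for restricted measurements. Whether it occurs in learning a unitary, and whether entangled measurements remove it, were left open. We answer both questions for a learner who holds $m$ copies of each unknown training state of Schmidt rank $r$, and $m$ copies of its image under an $n$-qubit unitary. Below a critical rank of order $m/2^n$, entanglement helps and single-copy measurements are optimal. Above it, the optimal number of examples saturates for coherent learners and grows linearly in $r$ for incoherent learners. For adaptive single-copy learners it jumps: an additional $o(n)$ ebits in the data multiply the sample complexity by $2^{n-o(n)}$. Our upper and lower bounds for learning the unitary match up to constants for the first two classes, and up to a factor $\mathrm{poly}(n)$ on either side of the jump for the third.**

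## INTRODUCTION

Entanglement can enter a quantum machine learning (QML) protocol through its data or through its measurements. The value of entangled data is usually expressed by a quantum no-free-lunch (NFL) theorem, which bounds the prediction error averaged over all target dynamics. If every training example is available with unlimited precision, then about $2^n/r$ examples of Schmidt rank $r$ are necessary and sufficient to learn an $n$-qubit unitary [1–3]. In that idealization, more entanglement is always better.

Wang et al. [4] asked what remains of this advantage when each example is measured only $m$ times. For nonadaptive measurements that ignore the reference system, they derived a lower bound on the prediction error that first falls and then rises with $r$. They called this the transition role of entangled data, and they ended with two questions. Does the transition occur in learning a unitary, under coherent or incoherent protocols? Can entangled measurements undo its harmful side? There is also a more basic gap. A non-monotone lower bound does not show that the optimal sample complexity is non-monotone. That requires a matching learner.

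In this study we determine the sample complexity of learning from finitely many copies of unknown input and output states, with no restriction on adaptivity or on access to the reference. The transition is real, and its type depends on the measurements. It is absent when inputs and outputs can be measured jointly. It is *continuous* when they are kept in two laboratories joined by a classical channel. It is *discontinuous* when copies are measured one at a time. In the last case the best Schmidt rank lies next to ranks that are exponentially worse.

## RESULTS

Let $d=2^n$. The target is a Haar-random unitary $U$ on $\mathbb C^d$. For a fixed observable $O\not\propto I$, the learner outputs a unitary $V$, whose risk is defined as in Ref. [4]:
$$
\mathrm R_U(V)=\int \mathrm d\phi\,\big(\langle\phi|U^\dagger OU|\phi\rangle-\langle\phi|V^\dagger OV|\phi\rangle\big)^2 .
$$
The training states $\psi_1,\dots,\psi_N$ are independent and Haar-random in $\mathbb C^d\otimes\mathbb C^r$, with $r\le d$. They have Schmidt rank $r$ almost surely. The learner receives
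$$
|\psi_j\rangle^{\otimes m}\otimes\big((U\otimes I)|\psi_j\rangle\big)^{\otimes m},\qquad j=1,\dots,N,
$$
and no classical description of them. We compare three nested classes of learners.

- A *single-copy* learner measures one copy at a time. It chooses each copy and each positive operator-valued measure (POVM) adaptively.
- An *incoherent* learner keeps the inputs in one laboratory and the outputs in another. It may use arbitrary local operations and classical communication (LOCC).
- A *coherent* learner may use any measurement.

Let $N_{\rm sc}$, $N_{\rm inc}$ and $N_{\rm coh}$ be the least $N$ at which each class reduces the averaged risk to a fraction $\varepsilon$ of the risk of a random guess. Throughout, $2^{-d}\le\varepsilon\le1/2$. The formal version of the first theorem is in Supplementary Note 3.

**Theorem 1 (Quantum NFL theorem for single-copy measurements, informal).** *There is a constant $C_0$ such that, for a Pauli observable and every fixed $\delta>0$,*
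$$
N_{\rm sc}=
\begin{cases}
\Theta\!\left(\dfrac dr+\dfrac{d^2}{m\varepsilon}\right), & r\le \dfrac{m}{C_0d},\\[3mm]
\widetilde\Theta\!\left(\dfrac{d^4r}{m^2\varepsilon}\right), & r\ge d^{\delta}\,\dfrac md ,
\end{cases}
$$
*where $\widetilde\Theta$ hides a factor $\mathrm{poly}(n)$. For every other observable the first line still holds, and $N_{\rm sc}=\widetilde\Omega(d^3/(m\varepsilon))$ in the second range.*

The two lines do not meet. Near $r=m/d$ the first gives $d^2/(m\varepsilon)$ and the second gives $d^3/(m\varepsilon)$. Since $\delta$ is arbitrary, the sample complexity rises by a factor $d^{1-o(1)}$ while $\log r$ changes by $o(n)$.

For example, take $m=d^{3/2}$ and constant $\varepsilon$. Unentangled data needs about $d$ examples. Rank $d^{0.49}$ needs $d^{0.51}$ examples, but rank $d^{0.51}$ needs $d^{1.51}$, and full rank needs $d^2$. The lower bound covers every variational scheme that applies a trial circuit to one input copy at a time and compares measurement records.

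The second theorem allows entangled measurements. Its formal version is in Supplementary Note 4.

**Theorem 2 (Quantum NFL theorem for entangled measurements, informal).** *For every observable and all $m$ and $r$,*
$$
N_{\rm inc}=\Theta\!\left(\frac dr+\frac{d^2}{m\varepsilon}+\frac{d^3r}{m^2\varepsilon}\right),\qquad
N_{\rm coh}=\Theta\!\left(\frac dr+\frac{d^2}{m\varepsilon}\right).
$$

Entangled measurements inside each laboratory therefore remove the jump, but excess entanglement in the data still does harm. Measurements across the two laboratories remove the harm as well. For $m=d^\mu$, $r=d^\kappa$, constant $\varepsilon$ and a Pauli observable, the limiting exponent $\log_dN$ is as follows.

| Learner | $\kappa<\mu-1$ | $\kappa>\mu-1$ | At the critical rank |
|---|---|---|---|
| Coherent | $1-\kappa$ | $2-\mu$ | saturates |
| Incoherent | $1-\kappa$ | $3+\kappa-2\mu$ | turns upward |
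| Single-copy | $1-\kappa$ | $4+\kappa-2\mu$ | jumps by one |

These results give a rule for preparing data. When $C_0d\le m\le d^2$, a Schmidt rank close to $m/(C_0d)$ is optimal up to constants for all three classes at once. At that rank, quantum memory gives no further advantage.

*Remark.* (i) The bounds for Pauli observables also hold for learning the whole unitary under the risk of Ref. [2] (Supplementary Note 2). (ii) In the formal theorems of Ref. [4], the learner knows the input states and cannot measure the reference. Ours must obtain all its information from measurements, as in the protocol drawn in Fig. 1 of that work, and may measure the reference. Neither set of theorems implies the other.

## DISCUSSION

Entanglement spreads one example over more directions of the system, and it also leaves fewer copies for each direction. We have found the price of this dilution for three classes of learners. In particular, its harmful effect survives adaptivity, access to the reference and unlimited local quantum memory.

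Several questions remain. Theorem 1 does not determine $N_{\rm sc}$ between its two ranges. For observables such as a rank-one projector it proves the jump but not the exact rate beyond it. Our learners are not claimed to be computationally efficient. It would also be interesting to locate the jump when a bounded number of copies can be measured together, and to treat noisy channels.

## METHODS

**Proof sketch.** The argument has three parts.

Part (I). Integration by parts on the unitary group shows that a small risk requires a large Fisher information.

Part (II). We bound the Fisher information of one example. For incoherent learners, partial transposition lets us conjugate the input copies, and a suitable purification then cancels the leading term. For single-copy learners, we expand the score in self-avoiding paths through the measurement outcomes. The path weights are singular, and an uncertainty principle lets us replace them with bounded ones. The paths then become products of matrix martingales. We show that each doubling of the path length gains a factor $2m/(dr)$, however the POVMs are adapted.

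Part (III). We construct unbiased, possibly noncommuting observables for the Choi projector of $U$, and denoise them with a polynomial. The error is compared with that of a Gaussian random matrix. The pretty good measurement turns the resulting observables into one estimate.

**Intuitive explanation.** The following picture is heuristic. Measuring the reference splits an example into $r$ unentangled examples with about $m/r$ copies each. If $m/r\gg d$, each of them can be reconstructed. If $m/r\ll d$, a collective measurement still reaches fidelity about $m/(dr)$ with each of them. Single-copy outcomes instead fall into small groups whose relative phases are unknown. They never combine into one direction, and a further factor $d$ of information is lost.

---

# Supplementary Notes

**Roadmap.** Note 1 collects notation, known tools and related work. Note 2 fixes the problem. Notes 3 and 4 prove Theorems 1 and 2. Both take their upper bounds from Proposition 1, which is proved independently in Note 5.

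## 1. Preliminaries

### A. Notation

We write $D=dr$ and assume $n\ge2$. The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Frobenius and trace norms. The reference is $\mathcal R$, and operators on the system are silently tensored with $I_{\mathcal R}$. The swap on $\mathbb C^d\otimes\mathbb C^d$ is $\mathbb S$. The constants $c,C>0$ are universal unless they carry a subscript, and they may change between lines.

### B. Known tools

**Fact 1 (Purification bound [5]).** Let $\sigma_\theta=e^{i\theta G}\sigma e^{-i\theta G}$. Let $\Psi$ purify $\sigma$, and let $H$ be Hermitian on the purifying system. Every measurement on $\sigma_\theta^{\otimes N}$ has Fisher information at most $4N\|(G-H)\Psi\|^2$ at $\theta=0$.

**Fact 2 (Gaussian integration).** Let $\gamma$ be the measure with density $\pi^{-D}e^{-\|\alpha\|^2}$ on $\mathbb C^D$. For polynomials $g$ in $\alpha,\bar\alpha$, we have $\int\alpha_kg\,\mathrm d\gamma=\int\bar\partial_kg\,\mathrm d\gamma$. For holomorphic polynomials, a unit vector $v$ and any vector $\eta$,
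$$
\|g\|_\gamma^2\le\|(v^\dagger\alpha)g\|_\gamma^2\le(1+\deg g)\|g\|_\gamma^2,\tag{1}
$$
$$
\Big|\int g_1\bar g_2\,e^{i\operatorname{Re}\eta^\dagger\alpha}\,\mathrm d\gamma\Big|\le e^{-\|\eta\|^2/8}\|g_1\|_\gamma\|g_2\|_\gamma .\tag{2}
$$
Here $\|\cdot\|_\gamma$ is the $L^2(\gamma)$ norm. Inequality (1) holds because multiplication by $v^\dagger\alpha$ is a creation operator. The integral in (2) is a matrix element of an antinormally ordered displacement operator, which equals $e^{-\|\eta\|^2/8}$ times a unitary.

**Fact 3 (Matrix Freedman inequality [6]).** Let $M(s)$ be a Hermitian $D\times D$ martingale starting at zero. Suppose its increments have norm at most $b$ and its predictable quadratic variation has norm at most $\sigma^2$. Then
$$\Pr\big[\max_s\|M(s)\|\ge y\big]\le2D\exp\big(-y^2/(2\sigma^2+2by/3)\big).$$

**Fact 4 (Pretty good measurement [7]; see also [8]).** Let $V$ be the outcome of the pretty good measurement for an ensemble $\{\rho_U\}$. For every real function $f$ and Hermitian operator $F$,
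$$
\mathbb E\,(f(V)-f(U))^2\le2\,\mathbb E\operatorname{Tr}\big[\rho_U(F-f(U))^2\big].
$$
To see this, put $\bar\rho=\mathbb E\rho_U$ and $\rho_f=\mathbb Ef(U)\rho_U$. The variables $U$ and $V$ have the same law, and
$$\mathbb Ef(U)f(V)=\|\bar\rho^{-1/4}\rho_f\bar\rho^{-1/4}\|_2^2\ge2\operatorname{Tr}F\rho_f-\|\bar\rho^{1/4}F\bar\rho^{1/4}\|_2^2\ge2\operatorname{Tr}F\rho_f-\operatorname{Tr}\bar\rho F^2 .$$

**Fact 5 (Single-copy tomography [9, Theorem 2]).** Apply the uniform POVM to each of $a$ copies of a pure state $P$. The unitarily covariant projected least-squares estimator satisfies $\Pr[\|\hat\rho-P\|_1\ge y]\le e^{2.2d-ay^2/480}$. Hence the projector $\hat P$ onto its leading eigenvector satisfies $\mathbb E\|\hat P-P\|_1^2\le Cd/a$.

### C. Related work

**Quantum NFL theorems.** Refs. [1–3, 10] treat examples of unlimited precision. Ref. [4] introduced finite measurement and the questions studied here.

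**Quantum dynamics learning.** Optimal query bounds are known when the learner chooses its inputs [11–13]. Marvian and Lloyd [14] emulate a unitary from copies of unknown input–output pairs. Jerbi et al. [15] study the incoherent learning model. Anshu, Landau and Liu [16] solved the closest two-laboratory problem, the estimation of an inner product. There, single-copy and collective local measurements are equally powerful, whereas here they differ by a factor $d^{1-o(1)}$. The gap between our coherent and incoherent rates is analogous to Tsang's gap for weak thermal light [17]. Weak-recovery thresholds for random nonadaptive measurements are known in phase retrieval [18].

**Techniques employed in the proof.** Lemma 1 is a van Trees inequality [19], and bounding the total Fisher information of separate measurements goes back to Gill and Massar [20]. Gaussian expansions of the likelihood have been combined with martingales in other adaptive lower bounds [21, 22]. Our random colouring is colour coding [23]. The upper bounds use Hoeffding's decomposition of U-statistics [24], in the spirit of the self-avoiding estimators of Hopkins and Steurer [25].

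## 2. Problem setup

Shifting and rescaling $O$ does not change the relative risk, so we assume $\operatorname{Tr}O=0$ and $\|O\|_2=1$. Put $\theta_O=1/(d\|O\|^2)$. This equals $1$ for a Pauli observable.

The second Haar moment gives
$$
\mathrm R_U(V)=\frac{2(1-h)}{d(d+1)},\qquad h=\operatorname{Tr}(U^\dagger OU\,V^\dagger OV).
$$
A random guess has $\mathbb Eh=0$. We therefore call a learner *successful* if $\mathbb Eh\ge1-\varepsilon$.

Let $F=\mathbb E|\operatorname{Tr}U^\dagger V|^2/d^2$. A learner may apply a known Haar unitary $W$ to every output copy and multiply its answer by $W^\dagger$. This preserves $F$ and the class of the learner, and it makes the law of $VU^\dagger$ invariant under conjugation. For every $O$ we then have
$$
1-\mathbb Eh=\frac{d^2}{d^2-1}(1-F).\tag{3}
$$
The right side is the relative risk of Ref. [2]. So a learner for the whole unitary is successful for every $O$. Our upper bounds are proved through $F$, which establishes Remark (i).

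## 3. Quantum NFL theorem for single-copy measurements (Theorem 1)

### A. Reducing the learning problem to the score

Let $p(y|U)$ be the density of the learner's complete classical record $y$. The *score* is the Hermitian matrix $\Sigma=\Sigma(y,U)$ defined by
$$\operatorname{Tr}(X\Sigma)=\partial_\theta\log p(y|e^{i\theta X}U)\big|_{\theta=0}\qquad\text{for all Hermitian }X .$$

**Lemma 1.** *Every successful learner satisfies $\mathbb E\|[O,\Sigma]\|_2^2\ge d^2/(2\varepsilon)$.*

**Lemma 2.** *Every successful learner satisfies $N\ge d/(5r)$ and $N\ge d^2/(16m\varepsilon)$.*

A single-copy learner may be assumed to measure every copy with a rank-one POVM, since it can ignore the additional information.

**Lemma 3.** *Fix $\delta>0$, and let $m\le d^{1-\delta}r$ and $n\ge n_0(\delta)$. For every such single-copy learner and every $U$,*
$$
\mathbb E\|\Sigma\|_2^2\le n^{C_\delta}\frac{Nm^2}{D},\qquad \mathbb E\|O\Sigma\|_2^2\le n^{C_\delta}\frac{Nm}{d}.
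$$

**Theorem 1 (formal).** *Let $1\le r\le d$, $m\ge1$ and $2^{-d}\le\varepsilon\le1/2$.*

*(i) If $m\ge C_0dr$, then $c\big(\frac dr+\frac{d^2}{m\varepsilon}\big)\le N_{\rm sc}\le C\big(\frac dr+\frac{d^2}{m\varepsilon}\big)$.*

*(ii) If $m\le d^{1-\delta}r$ and $n\ge n_0(\delta)$, then*
$$
n^{-C_\delta}\max\Big\{\frac{d^3}{m\varepsilon},\ \theta_O\frac{d^4r}{m^2\varepsilon}\Big\}\le N_{\rm sc}\le C\frac{d^4r}{m^2\varepsilon}.
$$

### B. Proof of Theorem 1

The upper bounds are in Proposition 1. The lower bound in (i) is Lemma 2. For (ii), combine Lemmas 1 and 3 with
$$\|[O,\Sigma]\|_2^2\le4\|O\Sigma\|_2^2\le\frac{4}{d\,\theta_O}\|\Sigma\|_2^2 .\qquad\square$$

### C. Proof of Lemma 1

Put $\hat O=UV^\dagger OVU^\dagger$, so that $h=\operatorname{Tr}(O\hat O)$. Let $\{X_a\}$ be an orthonormal Hermitian basis, and let $\partial_a$ differentiate along $e^{i\theta X_a}U$ with $y$ fixed. Then $\partial_ah=\operatorname{Tr}(i[O,X_a]\hat O)$. Since $\sum_a[[O,X_a],X_a]=2dO$, we also have $\sum_a\partial_a^2h=-2dh$.

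Invariance of the Haar measure gives $\int\mathrm dU\sum_a\partial_a(p\,\partial_ah)=0$. As $[O,\Sigma]$ is orthogonal to $O$, it follows that
$$
2d\,\mathbb Eh=\mathbb E\operatorname{Tr}\big(i[O,\Sigma](\hat O-hO)\big).
$$
The left side is at least $d$, and $\mathbb E\|\hat O-hO\|_2^2=\mathbb E(1-h^2)\le2\varepsilon$. The Cauchy–Schwarz inequality completes the proof. $\square$

We record a consequence. Suppose that $\mathbb E(\operatorname{Tr}X\Sigma)^2\le J$ for every traceless Hermitian $X$ with $\|X\|_2=1$. If $o_k$ are the eigenvalues of $O$, then $\mathbb E\|[O,\Sigma]\|_2^2\le J\sum_{k,l}(o_k-o_l)^2=2dJ$. Success therefore requires
$$
J\ge d/(4\varepsilon).\tag{4}
$$

### D. Proof of Lemma 2

Reveal all the $\psi_j$ to the learner. An output copy $\phi$ then has Fisher information at most $4\langle\phi|X^2|\phi\rangle$, whose mean is $4/d$. Thus we may take $J=4Nm/d$, and (4) gives the second bound.

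For the first bound, assume $k=Nr<d$ and also reveal all the $U\psi_j$. This determines $U$ on a $k$-dimensional subspace and leaves it Haar-random on the complement. Let $\Pi$ be the projector onto the image of this subspace, which is uniformly distributed. The posterior mean of $U^\dagger OU$ has squared Frobenius norm
$$
\|\Pi O\Pi\|_2^2+\frac{(\operatorname{Tr}\Pi O)^2}{d-k}\le\frac{d}{d-k}\operatorname{Tr}(\Pi O^2).
$$
Averaging and applying Cauchy–Schwarz gives $1/4\le(\mathbb Eh)^2\le k/(d-k)$. Hence $k\ge d/5$. $\square$

### E. Proof of Lemma 3

Put $t=2m$ and $x=t/D$. Since $D\le d^2$, for large $n$ we have
$$2/D\le x\le D^{-\delta/3}\le1/2 .$$
Let $\ell(j)$ be the number of binary digits of $j$, with $\ell(0)=0$. Fix $k=2^{\lceil12/\delta\rceil}$, so that $x^{\ell(k)}\le D^{-4}$.

**Step 1: reduction to one example.** Replace each $\psi_j$ by $U^\dagger\psi_j$, and absorb $U^\dagger$ into the POVMs on the input copies. We may thus evaluate the score at $U=I$.

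Number the measurements on one example by $s=1,\dots,t$. Measurement $s$ has the form $\{vv^\dagger\mu_s(\mathrm dv)\}$, where the $v$ are unit vectors and $\int vv^\dagger\mu_s(\mathrm dv)=I$. Call its outcome $v_s$. Let $B$ be the set of steps that use an output copy. Both $\mu_s$ and the event $s\in B$ are determined by the past, which includes outcomes on other examples.

Up to a factor independent of $U$, the density of the record is a product over examples of
$$
Z(U)=\int\mathrm d\psi\prod_{s\notin B}|v_s^\dagger\psi|^2\prod_{s\in B}|v_s^\dagger U\psi|^2 .
$$
If the products are truncated at the current step, the ratio of two consecutive values of $Z$ is the conditional density of an outcome. Its logarithmic derivative has conditional mean zero. The scores of different examples are therefore martingales that never move at the same time, so they are orthogonal. It suffices to prove that the score $\Sigma_1$ of one example satisfies
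$$
\mathbb E\|\Sigma_1\|_2^2\le n^{C_\delta}Dx^2,\qquad\mathbb E\|O\Sigma_1\|_2^2\le n^{C_\delta}rx.\tag{5}
$$

Let $\varrho\sim\mathrm{Gamma}(D+t,1)$ be independent of everything else, and set
$$\alpha=\sqrt\varrho\,\psi,\qquad z_s=v_s^\dagger\alpha,\qquad f=\prod_sz_s,\qquad W_s=\frac{v_sv_s^\dagger}{|z_s|^2}.$$
Given the record, $\alpha$ has law $|f|^2\mathrm d\gamma/\|f\|_\gamma^2$. Write $\langle\cdot\rangle$ for this posterior mean. Differentiating $Z$ gives
$$
\Sigma_1=i\operatorname{Tr}_{\mathcal R}(K^\dagger-K),\qquad K=\sum_{s\in B}\langle W_s\alpha\alpha^\dagger\rangle .
$$

**Step 2: expansion in self-avoiding paths.** For a tuple $\mathbf s=(s_1,\dots,s_j)$ of distinct steps, let $W_{\mathbf s}=W_{s_1}\cdots W_{s_j}$ and $f_{\mathbf s}=\prod_{s\notin\mathbf s}z_s$. Then $W_{\mathbf s}|f|^2$ is a constant matrix times $|f_{\mathbf s}|^2$. Gaussian integration by parts, together with $v_s/\bar z_s=W_s\alpha$, gives
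$$
\langle W_{\mathbf s}\alpha\alpha^\dagger\rangle=\langle W_{\mathbf s}\rangle+\sum_{s\notin\mathbf s}\langle W_{\mathbf s}W_s\alpha\alpha^\dagger\rangle .
$$
Let $E_j$ be the sum of $W_{\mathbf s}$ over all $j$-tuples of distinct steps with $s_1\in B$. Iterating the last identity yields
$$
K=\sum_{j=1}^{k-1}\langle E_j\rangle+\langle E_k\alpha\alpha^\dagger\rangle.\tag{6}
$$

Now colour the steps independently and uniformly with $1,\dots,j$. Let $S_i$ be the set of steps of colour $i$, intersected with $B$ when $i=1$. With $F_i=\sum_{s\in S_i}W_s$, we have
$$
E_j=j^j\,\mathbb E_{\rm colouring}\,F_1\cdots F_j.\tag{7}
$$
From now on we fix $j\le k$ and a colouring. All estimates will be uniform in these choices.

**Step 3: removing the singular weights.** Let $\nu^2=C_kn$ with a large constant $C_k$. For colour $i$, define $\chi_i(v)=\cos(2^i\nu\operatorname{Re}v^\dagger\alpha)$. For $s\in S_i$, set
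$$
Y_s=(1-\chi_i(v_s))W_s,\qquad \bar Y_s=\frac1\varrho\int(1-\chi_i(v))\,vv^\dagger\mu_s(\mathrm dv).
$$
Given $\alpha$ and the past, $v_s$ has law $\varrho^{-1}|v^\dagger\alpha|^2\mu_s(\mathrm dv)$. So $\bar Y_s$ is the conditional mean of $Y_s$. With $b=4^k\nu^2$,
$$0\le Y_s\le\tfrac b2\,v_sv_s^\dagger,\qquad 0\le\bar Y_s\le2I/\varrho .$$
Define
$$
M_i=\sum_{s\in S_i}(Y_s-\bar Y_s),\qquad\tilde F_i=M_i+\frac{|S_i|}{\varrho}I .
$$
We claim that for every record, and for $A=I$ or $A=\alpha\alpha^\dagger$,
$$
\big\|\big\langle(\tilde F_1\cdots\tilde F_j-F_1\cdots F_j)A\big\rangle\big\|_1\le1/D.\tag{8}
$$

To prove this, observe that
$$
\tilde F_i-F_i=\sum_{s\in S_i}\Big(-\chi_i(v_s)W_s+\frac1\varrho\int\chi_i(v)\,vv^\dagger\mu_s(\mathrm dv)\Big).
$$
Expand the difference of products in (8). Each $\mu_s$ has mass $D$, so the resulting terms have total weight at most $(t(D+2))^k$. Each term is a constant contraction multiplied by three scalar factors:

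- a power $\varrho^{-p}$ with $0\le p\le k$;
- a product $\prod_{s\in\mathbf s}|z_s|^{-2}$ over distinct steps;
- a nonempty product of cosines of *distinct* colours.

The last factor is an average of plane waves $e^{i\operatorname{Re}\eta^\dagger\alpha}$. Each has $\|\eta\|\ge2\nu$, because the largest frequency exceeds the sum of the others by at least $2\nu$.

The second factor turns $|f|^2$ into $|f_{\mathbf s}|^2$. Taking one entry of $A$ at a time, we are left with integrals
$$
\|f\|_\gamma^{-2}\int g_1\bar g_2\,\varrho^{-p}e^{i\operatorname{Re}\eta^\dagger\alpha}\,\mathrm d\gamma,\tag{9}
$$
where each of $g_1,g_2$ is $f_{\mathbf s}$ or a coordinate of $\alpha$ times $f_{\mathbf s}$. By (1), $\|g_1\|_\gamma\|g_2\|_\gamma\le(t+1)\|f\|_\gamma^2$.

If $p=0$, apply (2) directly. If $p\ge1$, write $\varrho^{-p}=\int_0^\infty y^{p-1}e^{-y\varrho}\,\mathrm dy/(p-1)!$. After rescaling $\alpha$ by $\sqrt{1+y}$, inequality (2) gives the factor $(1+y)^{-D}e^{-\nu^2/(2+2y)}$. Splitting the integral at $y=1$, we find in both cases that (9) has modulus at most
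$$(t+1)\big(e^{-\nu^2/4}+2^{k-D}\big).$$
The total weight and the number of matrix entries contribute a factor $D^{O(k)}$. So (8) holds when $C_k$ and $n$ are large enough.

**Step 4: products of martingales.** Condition on $\alpha$, with $D/2\le\varrho\le3D$. The partial sums $M_i(s)$ of $M_i$ form a martingale. Its increments have norm at most $b$, and its predictable quadratic variation has norm at most $tb/\varrho\le2b$.

Let $\Lambda=C_k'n^2$ with $C_k'$ large. Stop all these martingales as soon as one of them exceeds $\Lambda-b$ in norm. By Fact 3, this happens with probability at most $D^{-101k}$. The stopped martingales have norm at most $\Lambda$.

For a list $\pi=(i_1,\dots,i_q)$ of distinct colours, define from the stopped martingales the contraction
$$P_\pi(s)=\Lambda^{-q}M_{i_1}(s)\cdots M_{i_q}(s).$$
We claim that for $q\ge1$,
$$
\mathbb E\|P_\pi\|_2^2\le Dx^{\ell(q)},\qquad\mathbb E\|\operatorname{Tr}_{\mathcal R}P_\pi\|_2^2\le Dx^{\ell(q)},\qquad\mathbb E\|O\operatorname{Tr}_{\mathcal R}P_\pi\|_2^2\le rx.\tag{10}
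$$

At each step at most one factor moves. Hence $P_\pi$ is itself a martingale. Its nonzero increments have the form $\Lambda^{-1}P'(Y_s-\bar Y_s)P''$, where $P'$ and $P''$ are the products to the left and right of the moving factor at time $s-1$.

Write $Y_s=y(v_s)v_sv_s^\dagger$, and note that $y(v)^2|v^\dagger\alpha|^2\le b$. A partial trace does not increase the Frobenius norm of a rank-one matrix. So, with or without $\operatorname{Tr}_{\mathcal R}$, the conditional variance of the increment is at most
$$
\frac{b}{\varrho\Lambda^2}\int\|P'v\|^2\,\|P''^\dagger v\|^2\mu_s(\mathrm dv)\le\frac1D\min\big\{\|P'\|_2^2,\|P''\|_2^2\big\}.\tag{11}
$$
Here we bounded one of the two factors by $1$ and used $\int vv^\dagger\mu_s(\mathrm dv)=I$ on the other. Nothing else about the POVM is needed, so adaptivity does not affect (11).

One of $P',P''$ has at least $\lfloor q/2\rfloor$ factors, and the fixed colouring determines which. Let $a_q$ be the maximum of $\mathbb E\|P_\pi(s)\|_2^2$ over all times and all lists of length at least $q$. Summing (11) over the $t$ steps gives
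$$a_q\le x\,a_{\lfloor q/2\rfloor},\qquad a_0=D .$$
This proves the first bound in (10), and the same summation proves the second. For the third, replace $P'$ by $OP'$ in the integral in (11), and use $\|OP'\|_2^2\le\|O\otimes I_{\mathcal R}\|_2^2=r$.

**Step 5: conclusion.** By (6)–(8), we may replace each $F_i$ by $\tilde F_i$. By Jensen's inequality, we may then drop the posterior means.

Consider first the event that $D/2\le\varrho\le3D$ and no stopping occurs. On it,
$$
\tilde F_1\cdots\tilde F_j=\sum_{\pi}\Lambda^{|\pi|}P_\pi(t)\prod_{i\notin\pi}\frac{|S_i|}{\varrho},
$$
where $\pi$ runs over the increasing sublists of $(1,\dots,j)$. Each scalar $|S_i|/\varrho$ lies in $[0,2x]$.

For $j<k$, the terms with $|\pi|\le1$ are Hermitian and cancel in $K^\dagger-K$. The other terms have $\ell(|\pi|)\ge2$, and their adjoints correspond to the reversed lists. By (10), they obey both bounds in (5).

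For $j=k$, use
$$\|\operatorname{Tr}_{\mathcal R}(\tilde F_1\cdots\tilde F_k\alpha\alpha^\dagger)\|_2\le3D\,\|\tilde F_1\cdots\tilde F_k\|_2 .$$
We have $2(k-q)+\ell(q)\ge\ell(k)$ for $0\le q\le k$. So by (10), the mean square of this term is at most $n^{C_\delta}D^3x^{\ell(k)}\le n^{C_\delta}/D$.

The complementary event has probability at most $D^{-100k}$. We always have $\|\tilde F_i\|\le t(b+3/\varrho)$, so each of the partial traces above has fourth moment at most $D^{20k}$. By Cauchy–Schwarz, this event contributes at most $1/D$.

Finally, $1/D\le\min\{Dx^2,rx\}$ and $\|O\|\le1$. This proves (5) and the lemma. $\square$

## 4. Quantum NFL theorem for entangled measurements (Theorem 2)

### A. The bound for incoherent learners

**Lemma 4.** *Every successful incoherent learner satisfies $N\ge d^3r/(16m^2\varepsilon)$.*

**Theorem 2 (formal).** *Let $1\le r\le d$, $m\ge1$ and $2^{-d}\le\varepsilon\le1/2$. Put $N_0=\frac dr+\frac{d^2}{m\varepsilon}$ and $N_1=N_0+\frac{d^3r}{m^2\varepsilon}$. For every $O\not\propto I$,*
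$$
cN_0\le N_{\rm coh}\le CN_0,\qquad cN_1\le N_{\rm inc}\le CN_1 .
$$

*Proof.* The lower bounds are Lemmas 2 and 4. The upper bounds follow from Proposition 1 and $N_{\rm coh}\le N_{\rm inc}\le N_{\rm sc}$. $\square$

### B. Proof of Lemma 4

The effects of an LOCC measurement are separable. Their partial transposes on the input laboratory therefore form a POVM. So the record has the law of some measurement on $\sigma_U^{\otimes N}$, where
$$
\sigma_U=\int\mathrm d\psi\;|\bar\psi\rangle\langle\bar\psi|^{\otimes m}\otimes\big(U|\psi\rangle\langle\psi|U^\dagger\big)^{\otimes m}.
$$
By covariance we may take $U=I$. Fix a traceless Hermitian $X$ with unit Frobenius norm on the system. As an operator on $\mathbb C^D$, it has $\operatorname{Tr}X^2=r$.

The vector-valued function $\Psi(\alpha)=\bar\alpha^{\otimes m}\otimes\alpha^{\otimes m}$ is an unnormalized purification of $\sigma_I$. Its purifying space consists of the polynomials of bidegree at most $(m,m)$ in $L^2(\gamma)$. The generator $G$ on the output copies acts by
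$$G\Psi=\sum_{k,l}X_{kl}\,\alpha_l\partial_k\Psi .$$
On the purifying space, take the Hermitian operator $H=\sum_{k,l}X_{kl}\partial_l^*\partial_k$, where $\partial_l^*=\alpha_l-\bar\partial_l$. Then
$$
(G-H)\Psi=\sum_{k,l}X_{kl}\,(\bar\partial_l\bar\alpha^{\otimes m})\otimes(\partial_k\alpha^{\otimes m}).
$$

The vectors $\partial_k\alpha^{\otimes m}$ have Gram matrix $m\|\alpha\|^{2m-2}\Gamma$, where $\Gamma=I+(m-1)\psi\psi^\dagger$ and $\psi=\alpha/\|\alpha\|$. The norm and direction of $\alpha$ are independent, so
$$
\frac{\|(G-H)\Psi\|^2}{\|\Psi\|^2}=\frac{m^2\,\mathbb E\operatorname{Tr}(X\Gamma X\Gamma)}{(D+2m-1)(D+2m-2)}.
$$
Moreover,
$$
\mathbb E\operatorname{Tr}(X\Gamma X\Gamma)=r\Big(1+\frac{2(m-1)}D+\frac{(m-1)^2}{D(D+1)}\Big)\le\frac{r(D+m-1)^2}{D^2}.
$$
The ratio is thus at most $m^2r/D^2$. By Fact 1 we may take $J=4Nm^2/(d^2r)$, and (4) completes the proof. $\square$

## 5. Learning protocols attaining the bounds

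**Proposition 1.** *Let $2^{-d}\le\varepsilon\le1/2$. If $m\ge C_0D$, then $N_{\rm sc}\le C\big(\frac dr+\frac{d^2}{m\varepsilon}\big)$. If $m<C_0D$, then*
$$
N_{\rm coh}\le C\frac{d^2}{m\varepsilon},\qquad N_{\rm inc}\le C\frac{d^3r}{m^2\varepsilon},\qquad N_{\rm sc}\le C\frac{d^4r}{m^2\varepsilon}.
$$

### A. Denoising noncommuting observables

Let $\mathcal K$ be the linear isometry that sends $Q\otimes P$ to the map $V\mapsto QVP$ on $d\times d$ matrices. Let $\Theta_U$ be the orthogonal projector onto the span of $U$ in that matrix space. Then
$$\mathcal K(\mathbb S/d)=\Theta_I,\qquad \mathbb E\|\Theta_V-\Theta_U\|_2^2=2(1-F).$$

We will split the data into independent, identically distributed *units*. A *statistic* $T$ is a matrix on $\mathbb C^d\otimes\mathbb C^d$ whose entries are operators on one unit. Classical random variables are a special case. We require that $\mathcal K(T)$ be Hermitian. We also require covariance: the moments of $T$ under $U$ equal those of $(U\otimes I)T(U^\dagger\otimes I)$ under $I$. All moments below are therefore computed at $U=I$.

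For a numerical matrix $M$, let $Y=\operatorname{Tr}MT-\mathbb E\operatorname{Tr}MT$ and $\operatorname{Var}_T(M)=\mathbb E\,Y^\dagger Y$. Define the comparison form
$$
\mathcal Q(M)=\frac{\|M\|_2^2}{d^2}+\frac{\|\operatorname{Tr}_1M\|_2^2}{d}+\frac{|\operatorname{Tr}M\mathbb S|^2}{d^3}.
$$
Write $\Theta=\Theta_I$ and $\Theta^\perp=1-\Theta$.

**Lemma 5.** *Suppose that $\mathbb ET=\mathbb S/d$ and $\operatorname{Var}_T\le w\mathcal Q$, with $w\ge d$. Let $w'$ be the total variance of the entries of $\mathcal K(T)-\Theta^\perp\mathcal K(T)\Theta^\perp$. Then $w'\le5w$. The pretty good measurement on $L\ge C(w+w'/\varepsilon)$ units achieves $2(1-F)\le\varepsilon$.*

*Proof.* **Comparison with a Gaussian matrix.** Let
$$q(z)=\sum_{j=2d+1}^{4d+1}\binom{4d+1}{j}z^j(1-z)^{4d+1-j}.$$
Then $q(0)=0$ and $q(1-z)=1-q(z)$. For $|z|\le1/20$ we have $|q(z)|\le16^{-d}$.

Define a Hermitian matrix of operators $\hat q$ as follows. Replace each monomial $z^j$ of $q$ by the average of $\mathcal K(T^{(i_1)})\cdots\mathcal K(T^{(i_j)})$ over all tuples of distinct units. Put $Z_i=\mathcal K(T^{(i)})-\Theta$ and $L^{\underline j}=L(L-1)\cdots(L-j+1)$. Expanding around $\Theta$ gives
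$$
\hat q-\Theta=\sum_{\emptyset\ne A\subseteq[L]}\frac{1}{L^{\underline{|A|}}}\,\mathrm D^{|A|}q(\Theta)[Z_i:i\in A],
$$
where $\mathrm D^jq$ is the $j$th derivative of the matrix polynomial $q$.

Entries from different units commute and are independent. So the terms in this sum are orthogonal. The total second moment $s_j$ of the entries of $\mathrm D^jq(\Theta)[Z_1,\dots,Z_j]$ depends only on $\operatorname{Var}_T$.

Let $G$ be a centred, circularly symmetric complex Gaussian matrix whose variance form is $e/L$ times that of $\mathcal K(T)$. Since $L^{\underline j}\ge(L/e)^j$, the total mean square error of the entries of $\hat q$ is
$$
\sum_{j\ge1}\frac{s_j}{j!\,L^{\underline j}}\le\sum_{j\ge1}\frac{(e/L)^js_j}{j!}=\mathbb E\|q(\Theta+G)-\Theta\|_2^2.\tag{12}
$$
The equality is Wick's formula. Apply Fact 4 to each coordinate of $\Theta_U$ in a Hermitian basis. It then suffices to bound (12) by $\varepsilon/2$.

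**The norm of $G$.** The form $\mathcal Q$ is the variance form of
$$G_*=\frac{G_1}{d}+\frac{I\otimes G_2}{\sqrt d}+\frac{g\,\mathbb S}{d^{3/2}},$$
where $G_1$, $G_2$ and $g$ have independent standard complex Gaussian entries. The matrix $\mathcal K(G_*)$ has expected norm at most $C$. Each of its matrix elements between unit vectors has variance at most $3/d$. Its entries outside the $\Theta^\perp$ block have total variance at most $5$, which gives $w'\le5w$.

Adding a suitable independent Gaussian to $G$ produces $\sqrt{ew/L}\,\mathcal K(G_*)$. So Jensen's inequality gives $\mathbb E\|G\|\le C\sqrt{w/L}\le1/80$. Gaussian concentration then gives
$$
\Pr[\|G\|>y]\le e^{-c\,d\,y^2L/w}\qquad(y\ge1/40).\tag{13}
$$

**The spectral projector.** Suppose that $\|G\|\le1/40$, and put $G_0=\Theta^\perp G\Theta^\perp$. The circles of radius $1/20$ around $0$ and $1$ enclose the spectra of $\Theta+G$ and $\Theta+G_0$. Both resolvents have norm at most $40$ on these circles. The spectral projector of $\Theta+G_0$ at $1$ is exactly $\Theta$. Cauchy's formula and the resolvent identity therefore give
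$$
\|q(\Theta+G)-\Theta\|_2\le80\,\|G-G_0\|_2+4d\,16^{-d}.
$$
Also, $\mathbb E\|G-G_0\|_2^2=ew'/L$. For large $C$, this event contributes at most $\varepsilon/4$ to (12).

Otherwise, use $\|q(\Theta+G)-\Theta\|_2\le2d(2+2\|G\|)^{4d+1}$. By (13), the contribution is at most $2^{-d}/4\le\varepsilon/4$ once $L/w$ is a large enough constant. $\square$

The next lemma controls the fluctuation that comes from the random training states.

**Lemma 6.** *Let $\omega$ be a random matrix on $\mathbb C^d\otimes\mathbb C^d$ with $\|\omega\|_1\le1$. Suppose its law is invariant under conjugation by $W\otimes W$ for all unitaries $W$. Then $d^2\operatorname{Var}_\omega\le Cd\,\mathcal Q$.*

*Proof.* By the Weingarten formula [26], $\mathbb E\,\omega\otimes\omega^\dagger$ is a combination of the permutations of four factors, with coefficients $O(d^{-4})$.

First let $M$ be orthogonal to $I$ and $\mathbb S$, and contract each permutation with $M\otimes M^\dagger$. A permutation that preserves $\{1,2\}$ gives zero. Any other permutation contracts at most one pair of indices inside each of $M$ and $M^\dagger$, so it gives at most $d\|M\|_2^2$. Hence $\operatorname{Var}_\omega(M)\le C\|M\|_2^2/d^3$.

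For general $M$, the component in the span of $I$ and $\mathbb S$ has operator norm at most $C(|\operatorname{Tr}M|+|\operatorname{Tr}M\mathbb S|)/d^2$. Its variance is at most the square of this bound. The claim follows from $|\operatorname{Tr}M|^2\le d\|\operatorname{Tr}_1M\|_2^2$. $\square$

### B. Splitting entangled data

**Lemma 7.** *Let $a=\lceil m/4r\rceil$ and $u=\min\{r,m^2/r\}$, and suppose $N\ge CL/u$. Measure the reference of every copy in a fixed basis. Except with probability $e^{-L}$, this yields $L$ units $\xi^{\otimes a}\otimes(U\xi)^{\otimes a}$ with independent Haar-random $\xi\in\mathbb C^d$.*

*Proof.* Write $\psi=\sum_i\sqrt{c_i}\,\xi_i\otimes|i\rangle$. The $\xi_i$ are independent Haar vectors, and $(c_i)$ is an independent $\mathrm{Dirichlet}(d,\dots,d)$ vector. The observed labels are independent of $U$ and of the $\xi_i$.

A label gives a unit if it occurs at least $a$ times among the inputs and at least $a$ times among the outputs. Apply the Paley–Zygmund inequality first to $c_i$ and then to the two binomial counts. This shows that each label gives a unit with probability at least $c\min\{1,m/r\}^2$.

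Multinomial and Dirichlet vectors are negatively associated [27]. We use this first for the counts given $(c_i)$, and then for $(c_i)$. It follows that the number $Y$ of units from one example satisfies $\mathbb Ee^{-Y}\le e^{-cu}$. By Markov's inequality, the failure probability is at most $e^{L-cNu}\le e^{-L}$. $\square$

### C. Proof of Proposition 1

We construct one statistic for each bound. In every case $L\ge4d$, so Lemma 7 fails with probability at most $\varepsilon/4$. Lemma 5 then gives $1-F\le3\varepsilon/4$, and (3) shows that the learner is successful. The first tensor factor of $T$ always refers to the output.

**Coherent learners, $m<C_0D$.** Consider a unit with $a$ copies on each side, reference dimension $r'$ and reduced input state $\rho$. If $m\le r$, the unit is a whole example, with $a=m$ and $r'=r$. Otherwise it comes from Lemma 7, with $r'=1$. In both cases $a\le Cd$.

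Pair each input copy with an output copy. Define $\omega$ by letting $\operatorname{Tr}M\omega$ be the average over the $a$ pairs of the operator that acts as $M$ on the two systems and swaps the two references.

Given the training state, $\omega$ has mean $\mathbb S(\rho\otimes\rho)$. Its conditional variance, averaged over the training state, is at most
$$\frac1a\,\mathbb E\operatorname{Tr}[M^\dagger M(\rho\otimes\rho)]\le\frac{2\|M\|_2^2}{ad^2}.$$
Since $\mathbb E\omega=(r'\mathbb S+I)/(d(dr'+1))$, the statistic
$$
T=(d+1/r')\,\omega-I/(dr')\tag{14}
$$
has mean $\mathbb S/d$. Applying Lemma 6 to $\mathbb S(\rho\otimes\rho)$ gives $w\le C(d+d^2/a)\le Cd^2/a$. So $L=Cd^2/(a\varepsilon)$ units suffice, and $N\le Cd^2/(m\varepsilon)$.

**Incoherent and single-copy learners, $m<C_0D$.** Use the units of Lemma 7, and let $P=\xi\xi^\dagger$. Define three forms on $d\times d$ matrices:
$$\mathsf e(M)=|\xi^\dagger M\xi|^2,\qquad\mathsf q(M)=\|M\xi\|^2+\|M^\dagger\xi\|^2,\qquad\mathsf i(M)=\|M\|_2^2 .$$
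We use three unbiased estimators of $P$ from $a$ copies. Given $\xi$, each has variance at most $(2/a)\mathsf q+\beta\,\mathsf i$, with the value of $\beta$ shown below.

1. *No measurement.* Assign to $M$ the operator $a^{-1}\sum_sM_s$, where $M_s$ acts on copy $s$. Here $\beta=0$.
2. *Collective measurement* [28, 29]. Apply the POVM proportional to $|v\rangle\langle v|^{\otimes a}\mathrm dv$. Multiply the outcome by the square root of an independent $\mathrm{Gamma}(d+a,1)$ variable. The resulting vector $\zeta$ has density proportional to $|\xi^\dagger\zeta|^{2a}e^{-\|\zeta\|^2}$. Use the estimator $(\zeta\zeta^\dagger-I)/a$. In a basis that starts with $\xi$, its entries are uncorrelated. Their variance is $(a+1)/a^2$ in the first row and column, and $1/a^2$ elsewhere. Here $\beta=1/a^2$.
3. *Single-copy measurements.* Average the one-copy version of estimator 2 over the $a$ copies. Here $\beta=1/a$.

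Let $\hat Q$ and $\hat P$ be such estimators on the output and input sides, with parameters $\beta_1$ and $\beta_2$. Put $\omega=\hat Q\otimes\hat P$, and define $T$ by (14) with $r'=1$. Given $\xi$, the mean of $\omega$ is $P\otimes P$, and its variance is at most
$$
\big(\mathsf e+\tfrac2a\mathsf q+\beta_1\mathsf i\big)\otimes\big(\mathsf e+\tfrac2a\mathsf q+\beta_2\mathsf i\big)-\mathsf e\otimes\mathsf e .
$$

We have $\mathsf e\le\mathsf q\le2\mathsf i$ and $\mathbb E\mathsf q=2\mathsf i/d$. Both $(\mathsf q\otimes\mathsf e)(M)$ and $(\mathsf e\otimes\mathsf q)(M)$ are at most $\|M\xi^{\otimes2}\|^2+\|M^\dagger\xi^{\otimes2}\|^2$, whose mean is at most $4\|M\|_2^2/d^2$. Together with Lemma 6 for $P\otimes P$, these bounds give
$$
w\le C\Big(d+\frac{d^2}a+d^3\big(a^{-2}+\beta_1+\beta_2\big)+d^4\beta_1\beta_2\Big).
$$

The incoherent learner uses estimator 2 on the inputs and estimator 1 on the outputs. Since $a\le Cd$, it has $w\le Cd^3/a^2$. The input side is now classical, so the output laboratory can perform the pretty good measurement.

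The single-copy learner uses estimator 3 on both sides, and has $w\le Cd^4/a^2$. All its data are classical, so its pretty good measurement is posterior sampling.

Since $ua^2\ge cm^2/r$, Lemmas 5 and 7 give $N\le Cd^3r/(m^2\varepsilon)$ and $N\le Cd^4r/(m^2\varepsilon)$, respectively.

**Single-copy learners, $m\ge C_0D$.** Now $u=r$ and $a\ge C_0d/4$. Apply Fact 5 on both sides of each unit to obtain rank-one projectors $\hat Q$ and $\hat P$. For large $C_0$,
$$\tau:=\mathbb E(1-\operatorname{Tr}\hat Q\hat P)\le Cd/a\le1/4 .$$

Put $\omega=(\hat Q-I)\otimes\hat P$. By invariance, $\mathbb E\omega=b_0I+b_1\mathbb S/d$ for constants $b_0,b_1$ that depend only on $d$ and $a$. Taking traces against $I$ and $\mathbb S$ gives
$$b_1=\frac{d-1-d\tau}{d^2-1}\ge\frac1{2d}.$$
Set $T=(\omega-b_0I)/b_1$.

Lemma 6 applies to $\hat Q\otimes\hat P$. The projector $\hat P$ is Haar-distributed, so $I\otimes\hat P$ has variance at most $\|\operatorname{Tr}_1M\|_2^2/d^2$. Hence $w\le Cd$.

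The Hermitian map $\mathcal K(\omega)$ sends the unit vector $I/\sqrt d$ to $(\hat Q-I)\hat P/\sqrt d$, whose mean squared norm is $\tau/d$. Hence
$$w'\le\frac{2\tau}{d\,b_1^2}\le\frac{Cd^2}{a}.$$
So $L=C(d+d^2/(a\varepsilon))$ units suffice, and $N\le C(d/r+d^2/(m\varepsilon))$. $\square$

## References

1. K. Poland, K. Beer and T. J. Osborne, arXiv:2003.14103 (2020).
2. K. Sharma, M. Cerezo, Z. Holmes, L. Cincio, A. Sornborger and P. J. Coles, Phys. Rev. Lett. **128**, 070501 (2022).
3. H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang and M. C. Caro, arXiv:2310.19882 (2023).
4. X. Wang, Y. Du, Z. Tu, Y. Luo, X. Yuan and D. Tao, *Transition role of entangled data in quantum machine learning*, arXiv:2306.03481 (2023).
5. B. M. Escher, R. L. de Matos Filho and L. Davidovich, Nat. Phys. **7**, 406 (2011).
6. J. A. Tropp, Electron. Commun. Probab. **16**, 262 (2011).
7. F. Albarelli, D. Branford and J. Rubio, arXiv:2511.16645 (2025).
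8. H. K. Mishra, L. Lami and M. M. Wilde, arXiv:2505.20447 (2025).
9. M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, arXiv:1809.11162 (2018).
10. X. Wang, Y. Du, K. Liu, Y. Luo, B. Du and D. Tao, arXiv:2405.07226 (2024).
11. J. Haah, R. Kothari, R. O'Donnell and E. Tang, *Query-optimal estimation of unitary channels in diamond distance*, FOCS (2023).
12. E. He, Z. Li and Y. Yang, arXiv:2609.38145 (2026).
13. K. Chen, F. Girardi, A. Oufkir, N. Yu and Z. Zhang, arXiv:2604.17369 (2026).
14. I. Marvian and S. Lloyd, arXiv:1606.02734 (2016).
15. S. Jerbi et al., Phys. Rev. Research **8**, 023141 (2026).
16. A. Anshu, Z. Landau and Y. Liu, arXiv:2111.03273 (2021).
17. M. Tsang, Phys. Rev. Lett. **107**, 270402 (2011).
18. M. Mondelli and A. Montanari, Found. Comput. Math. **19**, 703 (2019).
19. R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).
20. R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).
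21. S. Chen, B. Huang, J. Li and A. Liu, *Tight bounds for quantum state certification with incoherent measurements*, FOCS (2022).
22. Z. Liu, arXiv:2609.37781 (2026).
23. N. Alon, R. Yuster and U. Zwick, J. ACM **42**, 844 (1995).
24. W. Hoeffding, Ann. Math. Statist. **19**, 293 (1948).
25. S. B. Hopkins and D. Steurer, *Efficient Bayesian estimation from few samples*, FOCS (2017).
26. B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).
27. K. Joag-Dev and F. Proschan, Ann. Statist. **11**, 286 (1983).
28. M. Hayashi, J. Phys. A **31**, 4633 (1998).
29. D. Grier, H. Pashayan and L. Schaeffer, Quantum **8**, 1373 (2024).
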